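# A two-sided modulus-based method that solves weighted horizontal linear complementarity problems of column $H_+$-sets in polynomial time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Weighted linear complementarity problem; Modulus-based methods; Column $H_+$-sets; Global convergence; Polynomial complexity

## Abstract

The existing modulus-based methods for the weighted horizontal linear complementarity problem (WHLCP) are known to converge only locally. Interior-point bounds depend on the handicap, which can be exponentially large even for two diagonally dominant matrices. We prove that the WHLCP with arbitrary non-negative weights can be solved to any accuracy in polynomial time whenever its matrices form a column $H_+$-set.

Our method uses $O(n^4\log^2(n/\varepsilon))$ arithmetic operations, comparisons and square roots, independently of the entries of the data. Its output satisfies the weighted complementarity condition exactly. For matrices scaled to unit diagonal, the linear residual is at most $\varepsilon\|\sqrt w\|$ in a weighted 1-norm. For rational data, $b$ correct bits of the solution are obtained in time polynomial in $b$ and in the input length.

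The last result extends to every pair that some left preconditioner turns into a column $H_+$-set, and the preconditioner need not be given. The method also applies to solvable, column diagonally dominant, separable systems on a box whose nonlinearities are monotone, Lipschitz, and piecewise convex or concave.

## 1. Introduction

### 1.1. Formulation of the problem

Let $A,B\in\mathbb R^{n\times n}$ and $q,w\in\mathbb R^n$, with $w\ge0$. The weighted horizontal linear complementarity problem (WHLCP) asks for $\xi,\eta\in\mathbb R^n$ with

$$A\xi-B\eta=q,\qquad \xi\ge0,\qquad \eta\ge0,\qquad \xi\circ\eta=w, \tag{1}$$

where $\circ$ is the componentwise product. Weighted problems are due to Potra [1], who used them to model Fisher markets and weighted centering.

Chi, Gowda and Tao [2] proved that (1) has exactly one solution for all $q$ and $w$ when $\{A,B\}$ has the column $\mathcal W$-property of [3]. A basic sufficient condition for this property is that $\{A,B\}$ be a column $H_+$-set [4]. This holds, for instance, when both matrices have positive diagonal and are strictly diagonally dominant by columns.

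For $w=0$, hypotheses of $H$-matrix type underlie much of the theory of modulus-based splitting methods [5–7]. Mezzadri [8] carried the modulus-based approach over to (1). He proved local convergence of a non-smooth Newton method under the column $\mathcal W$-property, and of splitting methods under $M$-matrix conditions at the solution. These results provide neither a starting point nor a bound on the total work.

Interior-point methods converge globally [1,9,10], but their bounds grow with the handicap $\kappa$ of the pair. For unweighted problems, Ma, Végh and Vladu [11] recently reduced this dependence to $\sqrt\kappa$. E.-Nagy and Végh [12] replaced $\kappa$ by its best value over diagonal rescalings. Neither improvement gives a polynomial bound for column $H_+$-sets (see Example 1).

Finally, if $w=0$ and $\{A,B\}$ is a column $M$-set, parametric pivoting with an $n$-step vector ends after at most $n$ pivots [13]. Positive weights turn the complementarity corners into hyperbolas, and the solution is generally irrational. One can approximate the hyperbolas by polygons and pivot, but accuracy $\varepsilon$ then requires on the order of $\varepsilon^{-1/2}$ pieces. This is exponential in the number of digits.

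### 1.2. Aim and novelty

We show that the WHLCP is tractable on the whole class of column $H_+$-sets. Theorem 2 computes $\xi,\eta\ge0$ with $\xi\circ\eta=w$ and

$$\sum_{j=1}^n d_j\,|(A\xi-B\eta-q)_j|\ \le\ \varepsilon\sum_{j=1}^n d_j\sqrt{a_{jj}b_{jj}w_j} \tag{2}$$

in $O(n^4\log^2(n/\varepsilon))$ operations. Here $d$ is any positive row scaling that makes both matrices strictly column diagonally dominant. The method needs neither $d$ nor a starting point. The operation bound does not involve $q$, $w$, the handicap, or the margin of diagonal dominance.

Theorem 3 gives polynomial time in the Turing model, with accuracy measured by the distance from the exact solution. It covers every pair such that $\{XA,XB\}$ is a column $H_+$-set for some unknown matrix $X$. This class contains every pair that meets the usual absolute-value convergence criterion of a modulus-based splitting method, for some splitting and some parameter matrix (Corollary 1). Theorem 4 replaces the hyperbolas by general convex or concave nonlinearities. To our knowledge, no polynomial bound was known for (1) even for pairs of strictly column diagonally dominant $M$-matrices.

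The main idea is to approximate only the *slopes* of the nonlinearities, with relative accuracy of order $1/n$, and to remove the remaining error by iteration. A number of slopes proportional to $n\log(n/\varepsilon)$ then suffices for each hyperbola. Lemma 5 shows that the iteration reduces the error by a constant factor, however ill-conditioned the Jacobian is, if each component of the error is measured against the speed of that component along a monotone homotopy. Lemma 4 allows us to fix the variables one by one without using an error bound. This keeps condition numbers out of (2).

Several ingredients have precedents:

- Following a homotopy through the cells of a piecewise linear model goes back to Katzenelson [14], and its monotonicity is the $n$-step property of [13].
- Doubling a system to obtain a monotone one is classical [15]. For diagonally dominant linear systems, see [16].
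- Handicap-free convergence of Newton steps in a weighted norm is central to [11], where the weights come from a theorem of Rump. Our weights are the components of the tangent to the homotopy, which is why the number of steps is also free of the handicap.

Section 2 contains the reformulation. Section 3 presents and analyzes the method, and Section 4 derives the complexity results. Section 5 gives two examples, and Section 6 concludes.

### 1.3. Definitions and notation

Inequalities, absolute values, squares and square roots act entry by entry. We write $\mathbf 1$ for the vector of ones and $e_j$ for the $j$-th unit vector. For $d>0$ we set $\|v\|_d=\sum_i d_i|v_i|$. Logarithms are natural.

A $Z$-matrix has non-positive off-diagonal entries. An $M$-matrix is a non-singular $Z$-matrix with non-negative inverse. We use the standard fact that a $Z$-matrix $P$ is an $M$-matrix if $P^Td>0$ for some $d>0$ [17, Chapter 6]. The inverse of an $M$-matrix maps positive vectors to positive vectors.

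The comparison matrix $\langle M\rangle$ has diagonal entries $|m_{ii}|$ and off-diagonal entries $-|m_{ij}|$. We call $M$ an $H_+$-matrix if its diagonal is positive and $\langle M\rangle$ is an $M$-matrix.

**Definition 1** ([3,4]). A *column representative* of $\mathcal M=\{M_1,\dots,M_k\}\subset\mathbb R^{n\times n}$ is a matrix whose $j$-th column, for each $j$, is the $j$-th column of some $M_l$. The set has the *column $\mathcal W$-property* if the determinants of all representatives have the same non-zero sign. It is a *column $H_+$-set* (*column $M$-set*) if all representatives are $H_+$-matrices ($M$-matrices).

Since $H_+$-matrices have positive determinant, (1) is uniquely solvable for column $H_+$-sets by [2].

**Definition 2.** A *dominance vector* of $\mathcal M$ is a vector $d>0$ with $\langle M_l\rangle^Td>0$ for all $l$.

The following characterization is standard. We include a proof because we need its quantitative part.

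**Lemma 1.** *A set $\mathcal M$ of matrices with positive diagonals is a column $H_+$-set if and only if it has a dominance vector. In that case, for some column representative $R$, the vector $d=\langle R\rangle^{-T}\mathbf 1>0$ satisfies $\langle M_l\rangle^Td\ge\mathbf 1$ for all $l$.*

**Proof.** A dominance vector satisfies $\langle R\rangle^Td>0$ for every representative $R$, so every $\langle R\rangle$ is an $M$-matrix.

Conversely, put $d_R=\langle R\rangle^{-T}\mathbf 1$ and choose $R$ maximizing $\mathbf 1^Td_R$. Suppose that $(\langle M_l\rangle^Td_R)_j<1$, and let $R'$ be $R$ with its $j$-th column taken from $M_l$. Then $\langle R'\rangle^T(d_{R'}-d_R)$ is a positive multiple of $e_j$. Hence $d_{R'}-d_R$ is non-negative and non-zero, which contradicts the choice of $R$. $\square$

In (1), we may replace $\xi_j,\eta_j,w_j$ by $a_{jj}\xi_j,\ b_{jj}\eta_j,\ a_{jj}b_{jj}w_j$ and divide each column of $A$ and $B$ by its diagonal entry. This changes neither the residual nor the dominance vectors. In Sections 2 and 3, the matrices of the problem therefore have **unit diagonal**.

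## 2. A two-sided modulus-based formulation of the WHLCP

**Lemma 2.** *The formulas*

$$\xi=\sqrt{x^2+w}+x,\qquad \eta=\sqrt{x^2+w}-x \tag{3}$$

*define a bijection from $\mathbb R^n$ onto $\{(\xi,\eta)\ge0:\xi\circ\eta=w\}$. Under this bijection, (1) becomes*

$$(A+B)x+(A-B)\sqrt{x^2+w}=q. \tag{4}$$

**Proof.** The vectors in (3) are non-negative and have product $w$. Conversely, if $\xi,\eta\ge0$ have product $w$, then $x=(\xi-\eta)/2$ satisfies $\sqrt{x^2+w}=(\xi+\eta)/2$. Substitution gives (4). $\square$

**Remark 1.** The square root in (3) is the smoothing function of Chen and Harker [18]. If $v$ is the variable of [8] with unit parameter matrices, then $x_j=v_j-w_j/(4v_j)$ for $w_j>0$, and $x_j=v_j$ otherwise. The exponentially many solutions described in [8] all correspond to the single solution of (4).

It costs nothing to treat the more general system

$$f(x):=\sum_{l=1}^kM_l\,\varphi_l(x)-q=0,\qquad \varphi_l(x)=\big(\varphi_{l1}(x_1),\dots,\varphi_{ln}(x_n)\big)^T. \tag{5}$$

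Here $\{M_1,\dots,M_k\}$ is a column $H_+$-set with unit diagonals, and each $\varphi_{lj}:\mathbb R\to\mathbb R$ is non-decreasing. We fix an arbitrary dominance vector $d$. System (4) is the case

$$k=2,\quad M_1=A,\quad M_2=B,\quad \varphi_1(x)=x+\sqrt{x^2+w},\quad \varphi_2(x)=x-\sqrt{x^2+w}. \tag{6}$$

**Lemma 3.** *For all $x,x'\in\mathbb R^n$,*

$$\|f(x)-f(x')\|_d\ \ge\ \sum_l\big(\langle M_l\rangle^Td\big)^T|\varphi_l(x)-\varphi_l(x')|.$$

**Proof.** Let $\sigma_i=\operatorname{sign}(x_i-x_i')$ and $v_l=\varphi_l(x)-\varphi_l(x')$. By monotonicity, $\sigma_jv_{lj}=|v_{lj}|$. Thus

$$\|f(x)-f(x')\|_d\ge\sum_l\sum_i d_i\sigma_i(M_lv_l)_i\ge\sum_l\sum_j\Big(d_j-\sum_{i\ne j}d_i|(M_l)_{ij}|\Big)|v_{lj}|.\qquad\square$$

We now double the system. Write $M_l=I+M_l^+-M_l^-$, where $M_l^\pm\ge0$ are the positive and negative parts of the off-diagonal entries. We encode a box $[\underline x,\overline x]\subset\mathbb R^n$ by the vector $y=(\underline x,-\overline x)\in\mathbb R^{2n}$, so that the box shrinks when $y$ increases. Set

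$$\hat M_l=\begin{pmatrix}I-M_l^-&-M_l^+\\-M_l^+&I-M_l^-\end{pmatrix},\quad
\hat\varphi_l(y)=\begin{pmatrix}\varphi_l(\underline x)\\-\varphi_l(\overline x)\end{pmatrix},\quad
g(y)=\sum_l\hat M_l\hat\varphi_l(y)-\begin{pmatrix}q\\-q\end{pmatrix}. \tag{7}$$

The $\hat M_l$ are $Z$-matrices with dominance vector $(d,d)$. Their principal submatrices on a common index set have the corresponding subvector as a dominance vector. The $i$-th component of $\hat\varphi_l$ is a non-decreasing function of $y_i$ alone.

Our method shrinks the box while keeping the relevant components of $g$ almost equal. The next lemma shows that, once a side of the box collapses to a point, the corresponding equation is almost satisfied on the entire box.

**Lemma 4.** *Let $\underline x\le\overline x$, and let $\mathcal I\subset\{1,\dots,n\}$ contain every $i$ with $\underline x_i<\overline x_i$. Assume that, for some $t\in\mathbb R$ and some vector $c\ge0$,*

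$$|g_i(y)+t|\le c_i,\qquad |g_{n+i}(y)+t|\le c_i\qquad(i\in\mathcal I).$$

*If $j\in\mathcal I$ and $\underline x_j=\overline x_j$, then every $x\in[\underline x,\overline x]$ satisfies $d_j|f_j(x)|\le d_jc_j+\|c\|_d$.*

**Proof.** Since $x_j=\underline x_j=\overline x_j$, monotonicity gives $f_j(x)\le g_j(y)$ and $-f_j(x)\le g_{n+j}(y)$. Hence $|f_j(x)|\le c_j-t$, and it remains to show $-td_j\le\|c\|_d$. We may assume $t<0$.

The vectors $v_l=\varphi_l(\overline x)-\varphi_l(\underline x)$ are non-negative and vanish outside $\mathcal I$. By (7),

$$g_i(y)+g_{n+i}(y)=-\sum_l(\langle M_l\rangle v_l)_i.$$

Dominance gives $\sum_{i\in\mathcal I}d_i(\langle M_l\rangle v_l)_i\ge0$. Therefore

$$0\ge\sum_{i\in\mathcal I}d_i\big(g_i(y)+g_{n+i}(y)\big)\ge-2\sum_{i\in\mathcal I}d_i(t+c_i).$$

It follows that $-td_j\le-t\sum_{i\in\mathcal I}d_i\le\|c\|_d$. $\square$

## 3. The two-sided modulus-based method

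### 3.1. Formulation of the method

Fix a vector $\omega\in\mathbb R^n$, $\omega\ge0$, and a number $0<\delta\le1/3$. Put

$$\theta=\frac1{48n},\qquad \Lambda=\log\frac1\delta,\qquad K=\lceil7\Lambda\rceil,\qquad\hat\omega=(\omega,\omega).$$

Then $\Lambda\ge1$, $(3/4)^K\le\delta^2$ and $K+3\le11\Lambda$.

**Definition 3.** A *$(\delta,\omega)$-partition* for (5) assigns to each $j$ a finite non-empty set of breakpoints, which divide $\mathbb R$ into closed intervals. To each such interval $Z$ it assigns slopes $s_1(Z),\dots,s_k(Z)\ge0$, not all zero. We put $\theta_Z=\theta$ if $Z$ is bounded and $\theta_Z=0$ otherwise. We require

$$\big|\varphi_{lj}(b)-\varphi_{lj}(a)-s_l(Z)(b-a)\big|\le\theta_Z\,s_l(Z)(b-a)+\delta\omega_j \tag{8}$$

for all $l$ and all $a\le b$ in $Z$. For bounded $Z$, of length $|Z|$, we also require $s_l(Z)|Z|\le\omega_j/\delta$. The total number of breakpoints is denoted by $N$, so that $N\ge n$.

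The method proceeds in stages. At the beginning of a stage, let

$$\mathcal I=\{j:\underline x_j<\overline x_j\},\qquad\hat{\mathcal I}=\mathcal I\cup(n+\mathcal I).$$

For $j\in\mathcal I$, the *current interval* $Z_j$ is the interval of the $j$-th partition that contains a right neighborhood of $\underline x_j$. The current interval $Z_{n+j}$ is the one that contains a left neighborhood of $\overline x_j$.

The following objects are indexed by $\hat{\mathcal I}$ and stay fixed during the stage:

$$P_l=(\hat M_l)_{\hat{\mathcal I}\hat{\mathcal I}},\quad S_l=\operatorname{diag}(s_l(Z_i)),\quad\Theta=\operatorname{diag}(\theta_{Z_i}),\quad J=\sum_lP_lS_l,\quad u=J^{-1}\mathbf 1.$$

The matrix $J$ is a $Z$-matrix with positive diagonal and a dominance vector. Thus it is an $M$-matrix, and $u>0$. In case (6), it has the same form as the generalized Jacobians in [8], applied to the doubled pair. Components of $y$ outside $\hat{\mathcal I}$ never change again, and we omit them from the formulas of the stage.

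Let $\beta_i\in\mathbb R\cup\{+\infty\}$ be the value of $y_i$ at the far end of $Z_i$. That is, $\beta_j=\sup Z_j$ and $\beta_{n+j}=-\inf Z_{n+j}$. Define

$$T(y)=\min\Big\{\min_{i\in\hat{\mathcal I}}\frac{\beta_i-y_i}{u_i},\ \ \min_{j\in\mathcal I}\frac{\overline x_j-\underline x_j}{u_j+u_{n+j}}\Big\}. \tag{9}$$

This is the step length along $u$ at which a breakpoint is first reached or a side first collapses. It is positive and finite at the beginning of a stage. Finally, for $a\ge0$, let $\operatorname{clip}(v;a)$ be the componentwise projection of $v$ onto $[-a,a]$.

**Method 1.** *Let a $(\delta,\omega)$-partition be given.*

*Start. Let $y^\circ$ encode the box whose $j$-th side runs from the smallest to the largest breakpoint of index $j$. Let $J^\circ=\sum_l\hat M_lS_l^\circ$, where the diagonal matrix $S_l^\circ$ contains the slopes $s_l$ of the $n$ left unbounded intervals, followed by those of the $n$ right unbounded intervals. Set*

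$$t^\circ=1+\|g(y^\circ)\|_\infty,\qquad y=y^\circ-(J^\circ)^{-1}\big(g(y^\circ)+t^\circ\mathbf 1\big).$$

*Stage (repeated while $\mathcal I\neq\emptyset$). Set $z=0$ and perform $K$ times the iteration*

$$\begin{aligned}
\Delta&=\tfrac12T(y)\,u+z,\\
r_l&=\operatorname{clip}\big(\hat\varphi_l(y+\Delta)-\hat\varphi_l(y)-S_l\Delta;\ \Theta S_l\Delta\big),\qquad l=1,\dots,k,\\
y&\leftarrow y+\Delta,\qquad z\leftarrow-J^{-1}\sum_lP_lr_l.
\end{aligned} \tag{10}$$

*End the stage with the step $y\leftarrow y+T(y)u$.*

*Output. When $\mathcal I=\emptyset$, return $x^{\rm out}=\underline x=\overline x$.*

Each iteration (10) moves about halfway to the next breakpoint or collapse. At the same time, it corrects the linearization error of the preceding iteration.

### 3.2. Convergence analysis

#### 3.2.1. Auxiliary lemmas

The first lemma is the key estimate. Its constant depends only on the order of the matrices.

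**Lemma 5.** *Let $P_1,\dots,P_k$ be $Z$-matrices of order $m$ with positive diagonals and a common dominance vector. Let $S_l=\operatorname{diag}(s_{l1},\dots,s_{lm})\ge0$, with $\sum_ls_{lj}>0$ for every $j$. Put $J=\sum_lP_lS_l$ and $u=J^{-1}\mathbf 1$. If $|r_l|\le\lambda S_lu$ for all $l$, then*

$$\Big|J^{-1}\sum_lP_lr_l\Big|\le2m\lambda\,u.$$

**Proof.** Fix $j$ and put $v^l=s_{lj}J^{-1}P_le_j$. Then $\sum_lv^l=e_j$. We claim that

$$v^l_j\ge0\quad\text{and}\quad v_i^l\,u_j\le v_j^l\,u_i\qquad\text{for all }i,l. \tag{11}$$

This is clear if $s_{lj}=0$. Otherwise, let $J'$ be $J$ with its $j$-th column replaced by $s_{lj}P_le_j$. The same dominance vector shows that $J'$ is an $M$-matrix, so $u'=(J')^{-1}\mathbf 1>0$. From $Ju=J'u'$ we obtain

$$u=u'-u_j'e_j+u_j'v^l.$$

Thus $u_j=u'_jv_j^l$, which gives $v^l_j>0$. Moreover, $u_i\ge u_j'v_i^l$ for every $i$. Multiplying this inequality by $v_j^l$ proves (11).

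Since $\sum_lv_i^l\ge0$ and $\sum_lv^l_j=1$, it follows from (11) that

$$\sum_l|v_i^l|\,u_j\le2\sum_l\max(v_i^l,0)\,u_j\le2u_i.$$

By assumption, $r_{lj}=\lambda_{lj}s_{lj}u_j$ with $|\lambda_{lj}|\le\lambda$. Hence the $j$-th components of $r_1,\dots,r_k$ contribute the vector $\sum_l\lambda_{lj}u_jv^l$ to $J^{-1}\sum_lP_lr_l$. This vector is bounded in absolute value by $2\lambda u$. Summing over $j$ completes the proof. $\square$

**Lemma 6.** *During a stage, $y$ increases, its components stay in their current intervals, and $\underline x\le\overline x$ is preserved. At the end of the stage, a breakpoint has been reached or a side has collapsed. The total change of $g$ on $\hat{\mathcal I}$ has the form*

$$h\mathbf 1+\sum_lP_lE_l,\qquad\text{with } h>0\text{ and }|E_l|\le(K+2)\delta\hat\omega.$$

**Proof.** Number the iterations (10) by $\nu=0,\dots,K-1$, and give the final step the index $\nu=K$. Let $T_\nu$ and $z^{(\nu)}$ be the values of $T(y)$ and $z$ before step $\nu$.

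We first show by induction that $|z^{(\nu)}|\le\frac14T_\nu u$. This holds for $\nu=0$. If it holds for some $\nu<K$, then

$$\tfrac14T_\nu u\le\Delta^{(\nu)}\le\tfrac34T_\nu u.$$

Each finite ratio in (9) therefore decreases by an amount between $\frac14T_\nu$ and $\frac34T_\nu$. Consequently,

$$\tfrac14T_\nu\le T_{\nu+1}\le\tfrac34T_\nu.$$

The clipping ensures $|r_l^{(\nu)}|\le\frac34\theta T_\nu S_lu$. Lemma 5, with $m\le2n$, gives

$$|z^{(\nu+1)}|\le3n\theta\,T_\nu u=\tfrac1{16}T_\nu u\le\tfrac14T_{\nu+1}u,$$

which completes the induction. All ratios in (9) remain positive until the final step, which reduces the smallest of them to zero. This proves the first two assertions.

For the analysis, define $r_l^{(K)}$ by the second line of (10) with $\Delta^{(K)}=T_Ku$. By (8), the increment of $\hat\varphi_l$ in step $\nu$ equals

$$S_l\Delta^{(\nu)}+r_l^{(\nu)}+\epsilon_l^{(\nu)},\qquad|\epsilon_l^{(\nu)}|\le\delta\hat\omega.$$

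The increment of $g$ on $\hat{\mathcal I}$ is thus $J\Delta^{(\nu)}+\sum_lP_l(r_l^{(\nu)}+\epsilon_l^{(\nu)})$. Since $Ju=\mathbf 1$ and $Jz^{(\nu+1)}=-\sum_lP_lr_l^{(\nu)}$, the sum over the stage telescopes to the asserted form, with

$$h=\tfrac12\sum_{\nu<K}T_\nu+T_K,\qquad E_l=r_l^{(K-1)}+r_l^{(K)}+\sum_{\nu=0}^K\epsilon_l^{(\nu)}.$$

It remains to bound the two remainders. Their $i$-th components vanish if $Z_i$ is unbounded. If $Z_i$ is bounded, then $T_0u_i\le|Z_i|$ by (9), and both $\Delta_i^{(K-1)}$ and $\Delta_i^{(K)}$ are at most

$$(3/4)^KT_0u_i\le\delta^2|Z_i|.$$

Each remainder is then bounded by $\theta\delta^2s_l(Z_i)|Z_i|\le\theta\delta\hat\omega_i$. As $2\theta\le1$, the bound on $E_l$ follows. $\square$

#### 3.2.2. Termination, residual and cost

**Theorem 1.** *Let a $(\delta,\omega)$-partition for (5) with $N$ breakpoints be given. Method 1 ends after at most $2N$ stages. It uses $O(kn^2N\Lambda)$ arithmetic operations, comparisons and evaluations of the functions $\varphi_{lj}$. For every dominance vector $d$,*

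$$\|f(x^{\rm out})\|_d\le88\,k\,n\,N\,\delta\Lambda\,\|\omega\|_d. \tag{12}$$

*If the values of $\varphi_{lj}$ are computed with errors of at most $\delta\omega_j/2$, the same statements hold with the right-hand side of (12) doubled.*

**Proof.** *Start.* The matrix $J^\circ$ is an $M$-matrix and $g(y^\circ)+t^\circ\mathbf 1>0$. Hence the starting vector satisfies $y<y^\circ$. All sides of its box have positive length, and their endpoints lie in the unbounded intervals. By (8),

$$g(y)+t^\circ\mathbf 1=\sum_l\hat M_lE_l^\circ,\qquad|E_l^\circ|\le\delta\hat\omega.$$

*Number of stages.* At most $n$ stages end with a collapse. In any other stage, some breakpoint of index $j$ leaves the open interval $(\underline x_j,\overline x_j)$. It never returns, because the boxes are nested. There are thus at most $N+n\le2N$ stages.

*Residual.* Consider the end of a stage, and let $\mathcal I$ be the index set used in that stage. Add the increments given by Lemma 6 for this and all previous stages, extending the error vectors by zeros. On $\hat{\mathcal I}$ we obtain, for some $t\in\mathbb R$,

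$$g(y)+t\mathbf 1=\sum_l\hat M_l\bar E_l,\qquad|\bar E_l|\le\big(1+2N(K+2)\big)\delta\hat\omega\le22N\delta\Lambda\,\hat\omega.$$

The hypothesis of Lemma 4 therefore holds with

$$c=22N\delta\Lambda\sum_l|M_l|\,\omega.$$

By dominance, $\|\,|M_l|\omega\|_d\le2\|\omega\|_d$, so $\|c\|_d\le44kN\delta\Lambda\|\omega\|_d$.

For each $j$, apply Lemma 4 at the end of the stage in which side $j$ collapses. The output belongs to the box of that moment, so $d_j|f_j(x^{\rm out})|\le d_jc_j+\|c\|_d$. Summing over $j$ gives $\|f(x^{\rm out})\|_d\le(n+1)\|c\|_d$, which implies (12).

*Inexact values.* The induction in Lemma 6 uses only the clipping bound, so it is unaffected. Since clipping is non-expansive, the bounds on $\epsilon_l^{(\nu)}$ at most double. The same is true of the bound on $E_l^\circ$. Hence the bound (12) at most doubles.

*Cost.* We maintain $J^{-1}$. The first inverse costs $O(n^3)=O(Nn^2)$ operations. Between stages, we delete the rows and columns of collapsed sides, and then replace the columns whose current interval has changed. There are at most $2n$ deletions and $N$ replacements in total. All intermediate matrices are $M$-matrices, so each change can be made by a rank-one update of the inverse, at cost $O(kn+n^2)$. Finally, each of the at most $2N(K+1)$ steps costs $O(kn^2)$ operations and $O(kn)$ evaluations. $\square$

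## 4. Complexity results

### 4.1. The WHLCP of a column $H_+$-set

**Lemma 7.** *The functions (6) have an explicit $(\delta,\sqrt w)$-partition with $N\le300n^2\Lambda$.*

**Proof.** We assign the slopes $(s_1,s_2)=(0,2)$ to every left unbounded interval and $(2,0)$ to every right unbounded interval. If $w_j=0$, we take the single breakpoint $0$, and the left-hand side of (8) vanishes.

Let $w_j>0$ and write $x_j=\sqrt{w_j}\sinh\zeta$. Then

$$\varphi_{1j}=\sqrt{w_j}\,e^{\zeta},\qquad\varphi_{2j}=-\sqrt{w_j}\,e^{-\zeta},\qquad\varphi_{1j}'=1+\tanh\zeta,\qquad\varphi_{2j}'=1-\tanh\zeta,$$

where primes denote derivatives with respect to $x_j$. Put $\varrho=1+\theta/3$, and let $\mu$ be the least integer with $\varrho^\mu\ge1/\delta$. We take the breakpoints

$$\tfrac12\sqrt{w_j}\,(\varrho^i-\varrho^{-i}),\qquad i=-\mu,\dots,\mu.$$

On the bounded interval that starts at the $i$-th breakpoint, we use the derivatives at that point:

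$$s_1=\frac{2\varrho^{2i}}{1+\varrho^{2i}},\qquad s_2=\frac2{1+\varrho^{2i}}.$$

The functions $\log(1\pm\tanh\zeta)$ are 2-Lipschitz in $\zeta$. Hence, on this interval,

$$\varphi'_{lj}/s_l\in[\varrho^{-2},\varrho^2]\subset[1-\theta,1+\theta],$$

which gives (8). Moreover, since $\varrho^\mu\le\varrho/\delta$,

$$s_l|Z|\le2\sqrt{w_j}\,\varrho^\mu\log\varrho\le\sqrt{w_j}/\delta.$$

On the right unbounded interval we have $-\delta\sqrt{w_j}\le\varphi_{2j}<0$ and $\varphi_{1j}=2x_j-\varphi_{2j}$, so (8) holds. The left unbounded interval is symmetric.

Finally, $\log\varrho\ge1/(145n)$. Thus $\mu\le1+145n\Lambda$ and $N\le n(2\mu+1)\le300n^2\Lambda$. $\square$

**Theorem 2.** *Let $\{A,B\}$ be a column $H_+$-set, and let $q\in\mathbb R^n$, $w\ge0$ and $0<\varepsilon\le1/2$. With*

$$O\big(n^4\log^2(n/\varepsilon)\big)$$

*arithmetic operations, comparisons and square roots on real numbers, one can compute $\xi,\eta\ge0$ such that $\xi\circ\eta=w$ and (2) holds for every dominance vector $d$. The implied constant is absolute.*

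**Proof.** Scale the matrices to unit diagonal as in Section 1.3, so that the right-hand side of (2) becomes $\varepsilon\|\sqrt w\|_d$. Run Method 1 with the partition of Lemma 7 and

$$\delta=\Big(\frac{\varepsilon}{10^6n^3}\Big)^2. \tag{13}$$

Since $\sqrt\delta\,\Lambda^2\le16/e^2<3$, Theorem 1 gives

$$\|f(x^{\rm out})\|_d\le52800\,n^3\delta\Lambda^2\|\sqrt w\|_d\le\tfrac12\varepsilon\|\sqrt w\|_d. \tag{14}$$

Define $\xi,\eta$ from $x^{\rm out}$ by (3), and undo the scaling. The cost is $O(n^2N\Lambda)=O(n^4\Lambda^2)$. $\square$

**Remark 2.** Zero and positive weights may be mixed freely, and no non-degeneracy assumption is needed. For $w=0$, all remainders $r_l$ vanish and the method reduces to exact parametric pivoting on the doubled system.

**Remark 3.** Column $H_+$-sets form the largest class for which bounds on the moduli of the off-diagonal entries guarantee the column $\mathcal W$-property. Indeed, suppose that $A,B$ have unit diagonals and do not form such a set. Then some representative has $\langle R\rangle=I-C$, where $C\ge0$ has spectral radius $\rho(C)\ge1$. Replace every off-diagonal entry $a$ of $A$ and $B$ by $-|a|/\rho(C)$. No modulus increases, and the new pair has the singular representative $I-C/\rho(C)$.

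### 4.2. Rational data and preconditioned pairs

Multiplying $A$, $B$ and $q$ on the left by a non-singular matrix does not change the solutions of (1). A suitable multiplier can be found by linear programming, as in Morris's recognition of hidden diagonally dominant matrices [19].

**Theorem 3.** *There is a deterministic algorithm that, given rational $A,B,q$, rational $w\ge0$ and an integer $b\ge1$, does the following in time polynomial in $b$ and in the input length.*

(I) *It decides whether $\{XA,XB\}$ is a column $H_+$-set for some $X\in\mathbb R^{n\times n}$.*

(II) *If so, it computes rational vectors within $2^{-b}$, in the maximum norm, of the unique solution $(\xi^*,\eta^*)$ of (1).*

**Proof.** By Lemma 1, and after absorbing $\operatorname{diag}(d)$ into $X$, the condition in (I) is equivalent to the feasibility of

$$(XA)_{jj}-\sum_{i\ne j}|(XA)_{ij}|\ge1,\qquad(XB)_{jj}-\sum_{i\ne j}|(XB)_{ij}|\ge1\qquad(j=1,\dots,n).$$

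With auxiliary variables for the absolute values, this is a linear program. We can decide it in polynomial time and, if it is feasible, find a rational solution [20]. Such an $X$ is non-singular, because $XA$ is. After multiplying by $X$ and scaling the columns, we may assume that $\{A,B\}$ is a column $H_+$-set with unit diagonals.

*Accuracy.* Let $d$ be the vector of Lemma 1. Cramer's rule and Hadamard's inequality yield a computable integer $L$, polynomially bounded in the input length, such that $\|d\|_1\le2^L$ and $1+\|\sqrt w\|_\infty\le2^L$. Put $\varepsilon=2^{-b-2L-3}$, and choose positive integer multiples $\omega_j$ of $\varepsilon$ with $|\omega_j-\sqrt{w_j}|\le\varepsilon$.

Run Method 1 for the weights $\omega^2$, with $\delta$ as in (13). Round the square roots to a fixed dyadic grid, with error at most $\delta\varepsilon/2$. By (14) and the last part of Theorem 1, the output $x$ has residual at most $\varepsilon\|\omega\|_d$ for these weights.

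Returning to the weights $w$ changes each square root in (4) by at most $\varepsilon$. Since $A-B$ has zero diagonal, dominance gives

$$\|f(x)\|_d\le\varepsilon\|\omega\|_d+2\varepsilon\|d\|_1\le2^{-b-1}.$$

We have $\langle A\rangle^Td\ge\mathbf 1$ and $\langle B\rangle^Td\ge\mathbf 1$. By Lemma 3, the pair (3) therefore satisfies

$$\|\xi-\xi^*\|_1+\|\eta-\eta^*\|_1\le2^{-b-1}.$$

It suffices to evaluate (3) to accuracy $2^{-b-1}$.

*Size of the numbers.* The breakpoints and slopes are rationals of polynomial length. Each matrix $J$ depends only on the index set and on the current intervals, and not on the exact value of $y$. Hence $J^{-1}$ and $u$, in lowest terms, have polynomial length in every stage. So do the inverses formed during the updates.

All other quantities arise from the data, the breakpoints and the rounded square roots by additions, maxima, minima, and multiplications by coefficients of polynomial length. These coefficients are the matrix entries, the slopes, the entries of $J^{-1}$ and $u$, the reciprocals of the denominators in (9), $\theta$ and $1/2$. A common denominator thus grows by only polynomially many bits in each step.

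The absolute values are at most exponential in a polynomial of $b$ and the input length, because all boxes lie in the starting box. Since the number of steps is polynomial, so is the running time. $\square$

Consider a splitting $A+B\Omega=U-V$, where $\Omega$ is a positive diagonal matrix and $U$ is non-singular. For $w=0$, the associated modulus-based iteration is

$$Ux^{(\nu+1)}=Vx^{(\nu)}+(B\Omega-A)|x^{(\nu)}|+q.$$

The usual $H$-matrix convergence proofs [5–7] bound its error through a non-negative matrix of spectral radius less than one that majorizes

$$G=|U^{-1}V|+|U^{-1}(B\Omega-A)|.$$

**Corollary 1.** *If $\rho(G)<1$ for some such $\Omega$, $U$ and $V$, then $\{A,B\}$ satisfies the condition in Theorem 3(I). For rational data, (1) is then solvable in the sense of Theorem 3(II) for every $w\ge0$, without knowledge of $\Omega$, $U$ or $V$.*

**Proof.** We have

$$2U^{-1}A=I-U^{-1}V-U^{-1}(B\Omega-A),\qquad2U^{-1}B\Omega=I-U^{-1}V+U^{-1}(B\Omega-A).$$

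Both matrices have the form $I-C$ with $|C|\le G$. Since $\rho(G)<1$, there is $d>0$ with $G^Td<d$. Hence both matrices have positive diagonal, and $d$ is a dominance vector for them. Positive column scalings preserve these properties, so $X=U^{-1}$ has the required property by Lemma 1. $\square$

### 4.3. Convex and concave nonlinearities

Systems of the form (5) with column diagonally dominant matrices also arise in the theory of nonlinear electrical networks [21]. The next result requires only function values. It also allows weak dominance.

**Theorem 4.** *Let $M_1,\dots,M_k$ have unit diagonals, and assume $\langle M_l\rangle^Td\ge0$ for all $l$ and some $d>0$. Let each $\varphi_{lj}:[0,1]\to\mathbb R$ be non-decreasing and 1-Lipschitz. Assume that it is convex or concave on each interval of a given subdivision of $[0,1]$ into at most $p$ intervals.*

*If $f(x)=\sum_lM_l\varphi_l(x)-q$ has a zero in $[0,1]^n$, then for $0<\varepsilon\le1/2$ one can compute a point $x\in[0,1]^n$ with $\|f(x)\|_d\le\varepsilon\|\mathbf 1\|_d$. The computation uses*

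$$O\big(k^2p\,n^4\log^2(kpn/\varepsilon)\big)$$

*arithmetic operations, comparisons and function evaluations.*

**Proof.** After changing $q$, we may assume $\varphi_{lj}(0)=0$. Let $\pi$ be the projection onto $[0,1]^n$, and define on $\mathbb R^n$

$$\tilde f(x)=\sum_l\big((1-\delta)M_l+\delta I\big)\varphi_l(\pi x)+(x-\pi x)-q.$$

This is a system of the form (5) with $k+1$ matrices, the last of which is $I$. It has $d$ as a dominance vector. On $[0,1]^n$ we have $\|\tilde f-f\|_d\le k\delta\|\mathbf 1\|_d$.

We construct a $(\delta,3\cdot\mathbf 1)$-partition. On each given interval of $\varphi_{lj}$, consider the piecewise linear interpolant on a uniform grid of $2^{\lceil\log_2(1/\delta)\rceil}$ cells. It differs from $\varphi_{lj}$ by at most $\delta$, and its slopes form a monotone sequence in $[0,1]$. Group these slopes into the classes

$$[0,\delta),\qquad[\delta(1+\theta)^i,\delta(1+\theta)^{i+1}),\quad i=0,1,\dots.$$

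There are $O(n\Lambda)$ non-empty classes. Each grid point at which the class changes is found by bisection with $O(\Lambda)$ evaluations.

As breakpoints of index $j$, take all these points for $l=1,\dots,k$, together with the endpoints of the given intervals. On a bounded interval, let $s_l$ be the lower end of the relevant class for $l\le k$, and let $s_{k+1}=\delta$. On an unbounded interval, let $s_{k+1}=1$ and let all other slopes be zero. Then (8) holds with $\omega_j=3$, the size condition of Definition 3 holds, and $N=O(kpn^2\Lambda)$.

By Theorem 1, the output $x'$ satisfies $\|\tilde f(x')\|_d=O(k^2pn^3\delta\Lambda^2)\|\mathbf 1\|_d$. Let $x^*\in[0,1]^n$ be a zero of $f$. Keeping only the term of the matrix $I$ in Lemma 3, we obtain

$$\|x'-\pi x'\|_d\le\|\tilde f(x')-\tilde f(x^*)\|_d\le\|\tilde f(x')\|_d+k\delta\|\mathbf 1\|_d.$$

Therefore

$$\|f(\pi x')\|_d\le2\|\tilde f(x')\|_d+2k\delta\|\mathbf 1\|_d.$$

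Take $x=\pi x'$ and $\delta=(\varepsilon/(C_0k^2pn^3))^2$, with a sufficiently large absolute constant $C_0$. The residual bound follows, and Theorem 1 gives the operation count. $\square$

## 5. Comparison with the literature

The first example shows that bounds based on the handicap do not yield Theorem 3, even after an optimal rescaling. The handicap of $\{A,B\}$ is the least $\kappa\ge0$ such that $Aa=Bb$ implies

$$(1+4\kappa)\sum_{i:\,a_ib_i>0}a_ib_i+\sum_{i:\,a_ib_i<0}a_ib_i\ge0.$$

**Example 1.** For $0<\sigma<1$, let

$$A=\begin{pmatrix}1&0&0\\0&1&-\sigma\\-\sigma&-\sigma&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0&-\sigma\\0&1&0\\0&0&1\end{pmatrix}.$$

Both are strictly column diagonally dominant $M$-matrices. Put $\alpha=\sigma^2/(2-2\sigma^2)$ and $\tau=\alpha\sigma^2/2$. The equation $Aa=Bb$ holds for

$$a=(1,\alpha,\sigma(1+\alpha))^T,\qquad b=(1,-\sigma^2/2,0)^T,$$

and also for

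$$a=(\alpha,1,0)^T,\qquad b=(-\sigma^2/2,1,-\sigma(1+\alpha))^T.$$

The products $a\circ b$ are $(1,-\tau,0)^T$ and $(-\tau,1,0)^T$, respectively.

Non-singular left multiplication of the pair does not change these vectors. Positive column scalings of $A$ and $B$ multiply $a\circ b$ by a fixed positive diagonal matrix $\operatorname{diag}(\gamma_i)$. After any such transformation,

$$1+4\kappa\ \ge\ \tau\max\Big\{\frac{\gamma_2}{\gamma_1},\frac{\gamma_1}{\gamma_2}\Big\}\ \ge\ \frac{\sigma^4}{4(1-\sigma^2)}.$$

For $\sigma=1-2^{-L}$, this is exponential in the input length. The same lower bound holds for any pair that contains this one as a direct summand. The operation bound of Theorem 2 does not depend on $\sigma$.

The second example shows why the weighted problem is posed with a prescribed accuracy.

**Example 2.** Let $B=I$, $A=I-e_n(1,\dots,1,0)$, $q=-\alpha e_n$ and $w=(w_1,\dots,w_{n-1},0)^T$. Every representative is triangular with unit diagonal, so $\{A,B\}$ is a column $H_+$-set. The solution has $\xi_j=\eta_j=\sqrt{w_j}$ for $j<n$, and

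$$\xi_n-\eta_n=\sum_{j<n}\sqrt{w_j}-\alpha.$$

Deciding whether $\xi_n$ is exactly zero is therefore at least as hard as comparing a sum of square roots with a rational number.

## 6. Conclusions

The WHLCP of a column $H_+$-set can be solved to any accuracy in polynomial time, for all non-negative weights. When accuracy is measured by the residual (2), the number of operations is bounded in terms of the order and the accuracy alone. Polynomial solvability extends to all pairs that can be preconditioned into a column $H_+$-set. These include all pairs that satisfy the absolute-value convergence criterion of Corollary 1.

We have not settled the case of an arbitrary pair with the column $\mathcal W$-property, which contains the $P$-matrix linear complementarity problem. Our proof needs a homotopy along which every component is monotone, and we obtain it from diagonal dominance.

The results are theoretical: the constants have not been optimized, and we report no numerical experiments. It would be useful to lower the exponent of $n$, to exploit sparsity, and to choose the slopes adaptively.
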